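\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Lip}{\operatorname{Lip}}

\title[The Ginibre field by integration by parts]{On the convergence of the log-characteristic polynomial of the Ginibre ensemble: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Webb proved that the centered logarithm of the modulus of the characteristic polynomial of a complex Ginibre matrix, constant part included, converges in law to a log-correlated Gaussian field in the Sobolev space $\HH^{-s}$ of the unit disk when $s>2$. We give a short proof which works for every $s>0$. It starts from Ginibre's formulas for the eigenvalues and does not use the central limit theorem of Rider and Vir\'ag. Both the Gaussian law and its covariance come from integrating by parts against the Vandermonde determinant.
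\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to simplify the proof of the main result of \cite{webb}. Let $G_N$ be an $N\times N$ complex Ginibre matrix, and consider on the unit disk the field
\[
h_N(z)=\log|\det(z-G_N)|-\E\log|\det(z-G_N)|.
\]
Webb showed that for $s>2$ it converges in law in the Sobolev space $\HH^{-s}$ to a Gaussian field with covariance $-\frac12\log|z-w|$, and he suggested that $s>0$ might suffice. No quotient by constants is taken in this statement, which matters when one wants to exponentiate the field. We prove the convergence for all $s>0$ (Theorem \ref{th:main}).

\vspace{0.3cm}

The original proof has two layers. The first is the central limit theorem of Rider and Vir\'ag \cite{rv}, which is proved through cumulants, a series of combinatorial identities, and asymptotics for variances. The second, in \cite{webb}, expands $\log|z-w|$ in a Fourier--Bessel series, computes the bulk and boundary energies of the coefficients, and bounds the coefficients using gradient estimates for eigenfunctions. There are other routes to the first layer, which apply to much more general models. Ameur, Hedenmalm and Makarov \cite{ahm} use a Ward identity, in which a sum over pairs of eigenvalues has to be controlled for a perturbed ensemble. Deleporte and Lambert \cite{dl} use semiclassical analysis to separate the bulk from the boundary. Far finer information on $h_N$, including the convergence of its exponential to subcritical multiplicative chaos, is now available in \cite{bdhk}.

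\vspace{0.3cm}

Our argument replaces both layers. Its main step is an exact identity (Lemma \ref{le:ibp}), which holds because the Vandermonde determinant is the antisymmetric polynomial of lowest degree. The identity contains no sum over pairs. The law of large numbers therefore turns it into the differential equation of a Gaussian characteristic function, and the Cauchy--Pompeiu formula gives the covariance, with no division into bulk and boundary. For tightness we apply an elementary variance bound to plane waves. The only facts about random matrices that we quote are Ginibre's formulas for the density and the correlation functions of the eigenvalues.

\vspace{0.3cm}

Several ingredients are borrowed. The algebraic fact behind Lemma \ref{le:ibp} is known in physics as the $W_\infty$ highest weight condition for a filled Landau level; see Cappelli, Trugenberger and Zemba \cite[(3.7)]{ctz}. We are not aware of an earlier proof of the convergence of $h_N$ based on it. Deriving a differential equation for the characteristic function is the Stein--Tikhomirov method, and Stein's method was applied to one-dimensional log-gases in \cite{llw}. Approximation by polynomials is used in \cite{rv}. The variance bound, which we reprove, appears in the proof of \cite[Lemma 20]{webb}. A much stronger Poincar\'e inequality, which we do not need, was recently obtained by Suzuki \cite{suzuki} and Chafa\"i \cite{chafai}, also by exploiting the Vandermonde determinant. The final compactness argument is the one in \cite{fks,webb}.

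\vspace{0.3cm}

We first fix notation for the Sobolev spaces and record some properties of logarithmic potentials. We then prove the two lemmas on the Ginibre ensemble, describe the limiting field, and end with the proof of convergence.

\section{Dirichlet eigenfunctions and Sobolev spaces}

Let $\UU$ be the open unit disk. We use the same spaces as \cite{webb}.

\begin{definition}
For $n\in\Z$ and $k\geq1$, let $j_{n,k}$ be the $k$th positive zero of the Bessel function $J_{|n|}$, and put
\[
e_{n,k}(re^{i\theta})=\frac{J_{|n|}(j_{n,k}r)\,e^{in\theta}}{\sqrt{\pi}\,J_{|n|+1}(j_{n,k})}.
\]
For $s\in\R$, the Hilbert space $\HH^s$ consists of the series $u=\sum a_{n,k}e_{n,k}$ for which $\|u\|_s^2=\sum j_{n,k}^{2s}|a_{n,k}|^2$ is finite.
\end{definition}

The following facts are standard. The $e_{n,k}$ form an orthonormal basis of $L^2(\UU)$ consisting of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $j_{n,k}^2$. By Weyl's law, $\sum j_{n,k}^{-2-2s}$ is finite exactly when $s>0$. The inclusion $\HH^{-s'}\subset\HH^{-s}$ is compact for $s'<s$. The space $\HH^{-s}$ is dual to $\HH^s$ under the extension of the pairing $u(\varphi)=\int_\UU u\varphi\,d^2z$. We have $\HH^1=H^1_0(\UU)$ with $\|u\|_1=\|\nabla u\|_{L^2}$, so $C_c^\infty(\UU)$ is dense in $\HH^s$ for $s\leq1$.

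\vspace{0.3cm}

Identify $\C$ with $\R^2$ and write $\widehat\varphi(\xi)=\int_\UU e^{-i\xi\cdot z}\varphi(z)\,d^2z$. Then
\begin{equation}\label{eq:planch}
\int_{\R^2}|\xi|^{2s}|\widehat\varphi(\xi)|^2\,d^2\xi\leq4\pi^2\|\varphi\|_s^2\qquad(0\leq s\leq1,\ \varphi\in\HH^s).
\end{equation}
For $s=0$ and $s=1$ this is Plancherel's theorem. The other cases follow by interpolation \cite[Section 5.4]{bl}: an operator of norm at most $M$ between the weighted spaces $L^2(v_i)$ and $L^2(w_i)$ for $i=0,1$ has norm at most $M$ from $L^2(v_0^{1-s}v_1^s)$ to $L^2(w_0^{1-s}w_1^s)$.

\section{The logarithmic potential of a test function}

Write $\partial=\frac12(\partial_x-i\partial_y)$ and $\bar\partial=\frac12(\partial_x+i\partial_y)$, and let $m(g)$ be the average of a function $g$ over the unit circle. Given $\varphi\in C_c^\infty(\UU)$, define a function $f$ on $\C$ and a linear functional $\ell$ by
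\begin{equation}\label{eq:f}
f(w)=\int_\UU\log|z-w|\,\varphi(z)\,d^2z,\qquad
\ell(g)=\frac12\int_\UU\big(m(g)-g(z)\big)\varphi(z)\,d^2z.
\end{equation}

\begin{lemma}\label{le:pot}
The function $f$ is smooth, its derivatives of every positive order are bounded, and $m(f)=0$. If $p(w)=w^a\overline w^{\,b}$ with integers $0\leq a\leq b$, then
\begin{equation}\label{eq:pompeiu}
\frac1\pi\int_\UU\bar\partial p\;\partial f\,d^2w=\ell(p).
\end{equation}
Moreover, for all $w\in\C$,
\begin{equation}\label{eq:fourier}
f(w)=f(0)-\frac1{2\pi}\int_{\R^2}\frac{e^{i\xi\cdot w}-1}{|\xi|^2}\,\widehat\varphi(\xi)\,d^2\xi.
\end{equation}
\end{lemma}

\begin{proof}
A derivative of $f$ of positive order is the convolution of a component of $\nabla\log|\cdot|$ with a test function, so it is continuous and vanishes at infinity. For $|z|<1=|w|$ we have $\log|z-w|=\log|1-\overline zw|$. Its average over $w$ is zero by the mean value property, and hence $m(f)=0$.

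For $z\in\UU$, the Cauchy--Pompeiu formula gives
\[
\frac1\pi\int_\UU\frac{\bar\partial p(w)}{w-z}\,d^2w=\frac1{2\pi i}\oint_{|w|=1}\frac{w^{a-b}}{w-z}\,dw-p(z)=m(p)-p(z),
\]
since the contour term is $1$ if $a=b$ and $0$ if $a<b$. As $\partial f(w)=\frac12\int\frac{\varphi(z)}{w-z}\,d^2z$, integrating against $\varphi/2$ yields \eqref{eq:pompeiu}.

Both sides of \eqref{eq:fourier} have Laplacian $2\pi\varphi$, and both have a gradient that vanishes at infinity. For the right side, these two facts follow from Fourier inversion and the Riemann--Lebesgue lemma, as $|\widehat\varphi(\xi)|/|\xi|$ is integrable. The two sides agree at $0$, so they are equal by Liouville's theorem.
\end{proof}

\section{The Ginibre ensemble and integration by parts}

\begin{definition}
Let $G_N$ be an $N\times N$ matrix with independent entries of density $\frac N\pi e^{-N|z|^2}$, and let $z_1,\dots,z_N$ be its eigenvalues in uniformly random order. For a continuous $g:\C\to\C$ of at most polynomial growth, set
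\[
X_N(g)=\sum_{j=1}^N\big(g(z_j)-\E g(z_j)\big).
\]
\end{definition}

Ginibre \cite{gin} showed that the density of $(z_1,\dots,z_N)$ is
\begin{equation}\label{eq:density}
\frac1{Z_N}|V|^2e^{-N\sum_j|z_j|^2},\qquad V=\prod_{j<k}(z_k-z_j),
\end{equation}
where $Z_N$ is a constant, and that the eigenvalues form a determinantal process with the projection kernel
\[
K_N(z,w)=\frac N\pi e^{-N(|z|^2+|w|^2)/2}\sum_{k=0}^{N-1}\frac{(Nz\overline w)^k}{k!}.
\]
Thus each $z_j$ has density $\rho_N(z)=K_N(z,z)/N$ and, as for any projection kernel,
\begin{equation}\label{eq:var}
\E|X_N(g)|^2=\frac12\iint|g(z)-g(w)|^2|K_N(z,w)|^2\,d^2z\,d^2w.
\end{equation}
Below, $\Lip$ denotes the Lipschitz constant and $D=\{|z|\leq2\}$.

\begin{lemma}\label{le:var}
If $g:\C\to\C$ is Lipschitz, then
\begin{equation}\label{eq:lip}
\E|X_N(g)|^2\leq\Lip(g)^2.
\end{equation}
If $g$ is smooth and of at most polynomial growth, then
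\begin{gather}
\limsup_{N\to\infty}\E|X_N(g)|\leq\Lip(g|_D),\label{eq:loclip}\\
\frac1N\sum_{j=1}^Ng(z_j)\longrightarrow\frac1\pi\int_\UU g\,d^2z\quad\text{in }L^1(\mathbb P).\label{eq:lln}
\end{gather}
\end{lemma}

\begin{proof}
Comparing \eqref{eq:var} for $g$ with \eqref{eq:var} for the identity function, we get $\E|X_N(g)|^2\leq\Lip(g)^2\,\E|\operatorname{Tr}G_N|^2=\Lip(g)^2$.

Next, $\pi\rho_N(z)$ is the probability that a Poisson variable $P$ of mean $N|z|^2$ is less than $N$. It tends to $1$ for $|z|<1$ and to $0$ for $|z|>1$. Outside $D$ it is at most
\[
\E\,2^{N-P}=2^Ne^{-N|z|^2/2}\leq e^{-N|z|^2/4}.
\]
Let $\tilde g(z)$ be the value of $g$ at the point of $D$ nearest to $z$. Then $\Lip(\tilde g)=\Lip(g|_D)$, while $\E|X_N(g-\tilde g)|\leq2N\int_{\C\setminus D}|g-\tilde g|\rho_N\to0$. So \eqref{eq:loclip} follows from \eqref{eq:lip}. Finally, the left side of \eqref{eq:lln} is $N^{-1}X_N(g)+\int g\rho_N$. We apply \eqref{eq:loclip} to the first term and dominated convergence to the second.
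\end{proof}

We come to the main identity. Here $\partial_j$ is the operator $\partial$ in the variable $z_j$. It commutes with multiplication by $\overline z_j$.

\begin{lemma}\label{le:ibp}
Let $0\leq a\leq b$ be integers, and let $F:\C^N\to\C$ be smooth and bounded, with bounded derivatives of every order. Then
\begin{equation}\label{eq:ibp}
\E\Big[\sum_{j=1}^Nz_j^a\big(\overline z_j-N^{-1}\partial_j\big)^bF\Big]=\E\Big[\sum_{j=1}^Nz_j^a\overline z_j^{\,b}\Big]\,\E F.
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $\sum_j(N^{-1}\partial_j)^b(z_j^aV)$ is antisymmetric, so it is divisible by $V$. Since $a\leq b$, its degree is at most that of $V$. Hence, for some constant $c$,
\[
\sum_j(N^{-1}\partial_j)^b(z_j^aV)=cV.
\]
Multiply by $Z_N^{-1}F\,\overline V e^{-N\sum_k|z_k|^2}$, integrate over $\C^N$, and integrate the $j$th term by parts $b$ times. Because $\partial_j\overline V=0$, each integration by parts applies $\overline z_j-N^{-1}\partial_j$ to $F$. Thus the left side of \eqref{eq:ibp} equals $c\,\E F$. The choice $F=1$ identifies $c$.
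\end{proof}

\section{The limiting Gaussian field}

The limit is defined in \cite{webb} by the following series.

\begin{definition}\label{de:h}
Take independent random variables $A_k$, $Z_{n,k}$ and $W_n$ for $n,k\geq1$, where the $A_k$ are standard real Gaussians and the others have density $\pi^{-1}e^{-|z|^2}$ on $\C$. Set
\[
h=\sqrt\pi\sum_{k\geq1}\frac{A_k}{j_{0,k}}e_{0,k}+2\sqrt\pi\,\mathrm{Re}\sum_{n,k\geq1}\frac{Z_{n,k}+n^{-1/2}W_n}{j_{n,k}}\,e_{n,k}.
\]
\end{definition}

We only need its covariance. The computation is the one carried out formally in \cite[Remark 19]{webb}, and it is the only place where the explicit form of the eigenfunctions is used.

\begin{lemma}\label{le:h}
For $s>0$, the series converges almost surely in $\HH^{-s}$. For real $\varphi\in C_c^\infty(\UU)$, the variable $h(\varphi)$ is a centered Gaussian with variance
\[
\sigma^2(\varphi)=-\frac12\iint\log|z-w|\,\varphi(z)\varphi(w)\,d^2z\,d^2w.
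\]
\end{lemma}

\begin{proof}
The first claim follows from $\E\|h\|_{-s}^2\leq2\pi\sum j_{n,k}^{-2-2s}<\infty$.

The identity $(x^{n+1}J_{n+1}(x))'=x^{n+1}J_n(x)$ gives $\int_\UU z^n\overline{e_{n,k}}\,d^2z=2\sqrt\pi/j_{n,k}$ for $n\geq1$. Hence $z^n=\sum_k2\sqrt\pi\,j_{n,k}^{-1}e_{n,k}$ in $L^2(\UU)$, and the terms of $h$ containing $W_n$ add up to $\mathrm{Re}(n^{-1/2}W_nz^n)$. So $h(\varphi)$ is a sum of independent centered Gaussians, of total variance
\[
\pi\sum_{n\in\Z,\,k\geq1}\frac1{j_{n,k}^2}\Big|\int_\UU e_{n,k}\varphi\,d^2z\Big|^2+\frac12\sum_{n\geq1}\frac1n\Big|\int_\UU z^n\varphi\,d^2z\Big|^2.
\]
These are two quadratic forms in $\varphi$. The kernel of the first is $\pi$ times the Dirichlet Green's function of $-\Delta$, that is, $\frac12\log|1-z\overline w|-\frac12\log|z-w|$. The kernel of the second is $-\frac12\log|1-z\overline w|$. Adding them proves the second claim.
\end{proof}

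\section{Convergence of the log-characteristic polynomial}

Recall that $h_N(z)=\sum_j(\log|z-z_j|-\E\log|z-z_j|)$ for $z\in\UU$. The $L^2(\UU)$ norm of $\log|\cdot-w|$ is $O(1+|w|)$, so $h_N$ is a random element of $L^2(\UU)$. With $f$ as in \eqref{eq:f}, Fubini's theorem gives
\[
h_N(\varphi)=X_N(f).
\]
We first treat a single test function.

\begin{proposition}\label{pr:clt}
For real $\varphi\in C_c^\infty(\UU)$, $h_N(\varphi)$ converges in law to $h(\varphi)$.
\end{proposition}

\begin{proof}
For real $t$, put $F=e^{itX_N(f)}$ and $\psi_N(t)=\E F$. All error terms below are uniform for $t$ in bounded sets. We claim that for every polynomial $p$ in $z$ and $\overline z$,
\begin{equation}\label{eq:stein}
\E[X_N(p)F]=it\,\ell(p)\,\psi_N(t)+o(1)\qquad(N\to\infty).
\end{equation}
By linearity we may take $p=z^a\overline z^{\,b}$. Since $\varphi$ is real, conjugating \eqref{eq:stein} and changing the sign of $t$ replaces $p$ by $\overline p$. So we may also assume $a\leq b$.

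We have $\partial_jF=it\,\partial f(z_j)F$. By Lemma \ref{le:pot}, each $\partial_j^rF$ is therefore bounded independently of $N$ and $j$. Expand the power in \eqref{eq:ibp} by the binomial theorem. The terms with $r\geq2$ derivatives contribute $O(N^{1-r})$, because the moments of $\rho_N$ are bounded by \eqref{eq:lln}. The terms with $r=0$ and $r=1$ leave
\[
\E[X_N(p)F]=it\,\E\Big[F\cdot\frac1N\sum_{j=1}^N\bar\partial p(z_j)\,\partial f(z_j)\Big]+O(N^{-1}).
\]
By \eqref{eq:lln} and \eqref{eq:pompeiu}, the average over $j$ tends to $\ell(p)$ in $L^1(\mathbb P)$. As $|F|=1$, this proves \eqref{eq:stein}.

Polynomials are dense in $C^1(D)$. Given $\epsilon>0$, we can thus choose $p$ such that $f-p$ has supremum norm and Lipschitz constant at most $\epsilon$ on $D$. Then $|\ell(f-p)|\leq\epsilon\|\varphi\|_{L^1}$, and $\limsup_N\E|X_N(f-p)|\leq\epsilon$ by \eqref{eq:loclip}. Since $\epsilon$ is arbitrary, \eqref{eq:stein} also holds with $f$ in place of $p$.

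As $m(f)=0$, we have $\ell(f)=\sigma^2(\varphi)$. Therefore
\[
\psi_N'(t)=i\,\E[X_N(f)F]=-\sigma^2(\varphi)\,t\,\psi_N(t)+o(1).
\]
The function $e^{\sigma^2(\varphi)t^2/2}\psi_N(t)$ equals $1$ at $t=0$, and its derivative tends to zero locally uniformly. Hence $\psi_N(t)\to e^{-\sigma^2(\varphi)t^2/2}$, which by Lemma \ref{le:h} is the characteristic function of $h(\varphi)$.
\end{proof}

Tightness will follow from the next estimate.

\begin{proposition}\label{pr:tight}
For $0<s\leq1$, we have $\sup_N\E\|h_N\|_{-s}^2<\infty$.
\end{proposition}

\begin{proof}
Let $Y_N(\xi)=X_N(w\mapsto e^{i\xi\cdot w})$. By \eqref{eq:lip}, $\E|Y_N(\xi)|^2\leq|\xi|^2$. For all $\varphi\in C_c^\infty(\UU)$, formula \eqref{eq:fourier} gives
\[
h_N(\varphi)=-\frac1{2\pi}\int_{\R^2}\frac{Y_N(\xi)}{|\xi|^2}\,\widehat\varphi(\xi)\,d^2\xi,
\]
where Fubini's theorem applies since $|e^{i\xi\cdot w}-1|\leq|\xi||w|$.

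Put $\omega(\xi)=|\xi|^{-1}$ for $|\xi|\leq1$ and $\omega(\xi)=|\xi|^{2s}$ for $|\xi|>1$. From \eqref{eq:planch} and $|\widehat\varphi|\leq\sqrt\pi\|\varphi\|_0$ we get $\int\omega|\widehat\varphi|^2\leq C\|\varphi\|_s^2$ with an absolute constant $C$. Applying the Cauchy--Schwarz inequality with the weight $\omega$ and taking the supremum over $\|\varphi\|_s\leq1$, we find
\[
\|h_N\|_{-s}^2\leq C\int_{\R^2}\frac{|Y_N(\xi)|^2}{|\xi|^4\,\omega(\xi)}\,d^2\xi.
\]
The expectation of this integral is at most
\[
\int_{|\xi|\leq1}\frac{d^2\xi}{|\xi|}+\int_{|\xi|>1}\frac{d^2\xi}{|\xi|^{2+2s}}=2\pi+\frac\pi s.\qedhere
\]
\end{proof}

The case $s>2$ of the following theorem is the main result of \cite{webb} (Proposition 24 there, which contains Proposition 22).

\begin{theorem}\label{th:main}
For every $s>0$, the field $h_N$ converges in law in $\HH^{-s}$ to the field $h$ of Definition \ref{de:h} as $N\to\infty$.
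\end{theorem}

\begin{proof}
The inclusions between the spaces are continuous, so we may assume $s\leq1$. Balls of $\HH^{-s/2}$ are relatively compact in $\HH^{-s}$. By Proposition \ref{pr:tight} and Markov's inequality, the laws of the $h_N$ are thus tight in $\HH^{-s}$.

Let $h'$ be a subsequential limit in law. Like $h$, it is a real distribution. By Proposition \ref{pr:clt}, $\E e^{ih'(\varphi)}=\E e^{ih(\varphi)}$ for real $\varphi\in C_c^\infty(\UU)$, and by density this extends to all real $\varphi\in\HH^s$. A probability measure on a separable Hilbert space is determined by its characteristic functional, so $h'$ has the law of $h$. Prohorov's theorem completes the proof.
\end{proof}

\begin{remark}
The range of $s$ cannot be enlarged. Indeed $\E\|h\|_0^2\geq\pi\sum j_{n,k}^{-2}=\infty$, whereas a Gaussian random element of a Hilbert space has a finite second moment. So $h$ is not a random element of $\HH^0$.
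\end{remark}

\end{document}
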